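# The price of locality for learning in a Hawkes network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Hawkes classifier in which each output neuron learns from the class labels and from its own set of at most $d$ input neurons. Suppose that some weights separate all objects with a known margin $\gamma$. We prove that the supremum of the margins that can be guaranteed without communication between output neurons is $\gamma-(1-1/d)(1-\gamma)$. We then determine the worst-case cost of doing better over a shared binary line. For $\delta\le\gamma\le 1/3$, $d\ge\delta^{-3}$ and small $\varepsilon$, exceeding margin $\gamma-\delta$ on all but an expected proportion $\varepsilon$ of the objects takes
$$\Theta\Big(\frac{|J|\ln d}{\delta^2\varepsilon}\,\ln\min\{|J|,1/\delta\}\Big)$$
bits, where $|J|$ is the number of classes. The lower bound holds however long the network is trained, and an expert aggregation rule attains it.

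## 1 INTRODUCTION

A neuron adjusts its synapses from the few signals that reach it, whereas a decision depends on the activity of many neurons. Models of plasticity often bridge this gap with a signal broadcast to the whole circuit (Frémaux and Gerstner, 2016). It is natural to ask when such a signal is necessary, and how much it must carry.

Jaffard, Vaiter, Muzy and Reynaud-Bouret (2024a) showed that the class label alone goes a long way. In their algorithm HAN (Hawkes Aggregation of Neurons), each output neuron aggregates its presynaptic neurons as experts and never hears from the other output neurons. In the linear case, their Theorem 3.3 is an oracle inequality: after $M$ objects, the *average* margin of the network is at least the best achievable worst-case margin, up to $O(M^{-1/2})$. An average margin does not prevent misclassifications. Their guarantee for every object, Corollary 3.5, assumes that the limit weights classify correctly.

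We ask how far the oracle inequality can be pushed from the average towards individual objects, by any rule at all.

**Contributions.** We work in the linear case, with a known margin $\gamma$ and with receptive fields of size at most $d$ that may differ between output neurons.

- We find the **optimal oracle inequality for local rules** (Theorem 3.1). In particular, local learning can guarantee correct classification if and only if $\gamma>(d-1)/(2d-1)$. Improving on this inequality by any amount requires, for fixed $d$, a number of bits linear in the number of distinct objects.
- We give an **expert aggregation rule with lateral communication** that loses only $\delta$ in margin on most objects (Theorem 3.3). With two classes and a small target error, it exchanges $O(1)$ bits per object on average, whatever the precision $\delta$.
- We prove a **lower bound for all rules** when $\delta\le\gamma\le1/3$ and $d\ge\delta^{-3}$ (Theorem 3.4). For small $\varepsilon$, it matches the cost of our rule up to an absolute constant, jointly in $|J|$, $d$, $\delta$ and $\varepsilon$.

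**Related Work.** The closest works are HAN and its multilayer successor CHANI (Jaffard et al., 2024b). The latter proves a version of the convergence conjecture of Legenstein et al. (2005) in a specific regime, for classes defined by feature correlations. Both give sufficient conditions for particular rules. We know of no earlier determination of the threshold or of the communication cost studied here.

Treating locality as a communication constraint follows the study of uncoupled dynamics in games (Hart and Mas-Colell, 2003; Hart and Mansour, 2010). When *examples* are split between learners, separable data can be learned with communication polylogarithmic in $1/\varepsilon$ (Balcan et al., 2012; Daumé et al., 2012). Here the *features* are split, and the dependence is linear. For split features, Chen et al. (2017) bound the number of rounds of a restricted class of optimization methods. Prada et al. (2026) bound the number of rounds of spatially local credit assignment. Our line is the beeping channel of Cornejo and Kuhn (2010).

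Our lower bounds use the information method for set disjointness of Bar-Yossef et al. (2004), with the conditioning of Braverman and Rao (2014). Unequal information budgets for the two sides appear in lopsided disjointness (Pătraşcu, 2011). A factor logarithmic in the number of players appears in broadcast disjointness (Braverman and Oshman, 2015). Our upper bounds use a classical property of centroids, hashing, and the relative entropy analysis of multiplicative updates (Littlestone, 1988; Cesa-Bianchi and Lugosi, 2006).

## 2 FRAMEWORK

### 2.1 First notations and set-up

The set $J$, with $|J|\ge2$, indexes the classes and the output neurons. Each object has a nature $o$ in a finite set $\mathcal O$, and a class $y(o)\in J$. The training natures $o(1),\dots,o(M)$ are drawn independently from a distribution $\pi$ with full support. Each object is shown for $N$ time steps.

Output neuron $j$ is connected to a nonempty set $I^j$ of at most $d$ input neurons, its *receptive field*, where $d\ge2$. We call $(\mathcal O,y,\pi,(I^j)_{j\in J})$ a *setting*. We write $[n]=\{1,\dots,n\}$.

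### 2.2 The input layer

Let $X^i_{m,t}\in\{0,1\}$ indicate a spike of input $i$ at step $t$ of object $m$. Given the natures, the vectors $(X^i_{m,t})_i$ are independent over $(m,t)$, with a law that depends only on $o(m)$. The rate of input $i$ on nature $o$ is $p^i_o$, and its empirical version is $\hat p^i_m=\frac1N\sum_tX^i_{m,t}$. A *task* is a setting together with these laws.

### 2.3 The output layer and feasible weights

The weights $w^j=(w^{i\to j})_{i\in I^j}$ form a probability vector. Given the past, neuron $j$ spikes with probability $\sum_iw^{i\to j}\sum_kg(k)X^i_{m,t-k}$, where $g$ is a probability distribution on finitely many delays. This is the HAN Solo network. The rate of $j$ on nature $o$ is
$$p^j_o(w)=\sum_{i\in I^j}w^{i\to j}p^i_o .$$
The *discrepancy*, or margin, on $o$ and the *safety discrepancy* are
$$\mathrm{Disc}_o(w)=\min_{j\ne y(o)}\big(p_o^{y(o)}(w)-p^j_o(w)\big),\qquad \mathrm{Disc}_{\rm safe}(w)=\min_o\mathrm{Disc}_o(w).$$

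**Definition 2.1.** A weight family $w$ is *feasible* if $\mathrm{Disc}_{\rm safe}(w)>0$. A task is a *$\gamma$-task* if $\mathrm{Disc}_{\rm safe}(q)\ge\gamma$ for some weight family $q$. The *error at level $\theta$* is
$$\mathrm{Err}_\theta(w)=\pi\{o:\mathrm{Disc}_o(w)\le\theta\}.$$

Thus $\mathrm{Err}_0$ is the proportion of objects on which the correct neuron does not have the strictly highest rate.

### 2.4 Learning rules

Neuron $j$ observes the classes, the spike trains of $I^j$, private random coins, and coins common to all output neurons.

The output neurons also share a *lateral line*. At each use of the line, every neuron either spikes or stays silent, and all of them learn one bit: whether at least one spiked. The times of use are determined by the classes, the common coins and the previous bits. At the end, neuron $j$ computes its weights $\hat w^j$ from its observations.

Memory, computation, $M$ and $N$ are unrestricted. A rule may depend on the setting and on $\gamma,\theta,\varepsilon$, but not on the laws of the inputs. Its *cost* is the expected number of uses of the line. It is *local* if it never uses the line, as is the case for HAN. Messages between output neurons can be sent on the line at one use per bit.

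**Definition 2.2.** For given $|J|$ and $d$, let $B^*(\gamma,\theta,\varepsilon)$ be the infimum of the numbers $B$ with the following property. In every setting, some rule has cost at most $B$ and satisfies $\mathbb E\,\mathrm{Err}_\theta(\hat w)\le\varepsilon$ on every $\gamma$-task.

Our local rule is the **centroid rule**. Fix $\alpha\in(0,1)$ and let $\beta=\sqrt{\ln(2|J|dM/\alpha)/(2N)}$. Let $F^j$ be the set of probability vectors $w^j$ such that, for all $m\le M$,
$$\sum_iw^{i\to j}\hat p^i_m\ \ge\ \gamma-\beta\quad\text{if }y(o(m))=j,\qquad \sum_iw^{i\to j}\hat p^i_m\ \le\ 1-\gamma+\beta\quad\text{otherwise.}$$
Neuron $j$ returns the centroid of $F^j$ within its affine hull, or uniform weights if $F^j$ is empty.

### 2.5 Gain formula

Our second rule uses exponential weights,
$$w^{i\to j}_m\propto\exp\Big(\sum_{m'<m}g^{i\to j}_{m'}\Big).$$
Its gains depend on a precision $\delta\in(0,1/2]$. Let $L=\lceil\log_2(8/\delta+6)\rceil$.

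> **Algorithm 1 (lateral aggregation).** For $m=1,\dots,M$, with $y=y(o(m))$:
>
> 1. Each neuron $j$ computes $\hat p^j_m=\sum_iw_m^{i\to j}\hat p^i_m$.
> 2. Using common coins, draw independently an integer $\ell\ge0$ with probability $3\cdot4^{-\ell-1}$ and a uniform $a\in\{2,3,4\}$. Set $\lambda_m=2^\ell\delta/4$.
> 3. Neuron $y$ computes $z^y=\lfloor(\hat p^y_m-\gamma+\delta/4)/\lambda_m\rfloor+a$. Each $j\ne y$ computes $z^j=\lfloor\hat p^j_m/\lambda_m\rfloor$. These integers lie in $[-4/\delta,4/\delta+5]$. A fresh, common, uniformly random injection gives them $L$-bit labels.
> 4. Neuron $y$ sends its label bit by bit. After each bit the line is used once more, and every $j\ne y$ whose label agrees so far spikes. The exchange stops at the first silent answer.
> 5. If all $L$ answers are spikes, there is a *match*. The smallest $j\neq y$ with $z^j=z^y$ is found by binary search, in $\lceil\log_2|J|\rceil$ uses, and
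> $$g_m^{i\to y}=\lambda_m\hat p^i_m,\qquad g_m^{i\to j}=-\lambda_m\hat p^i_m .$$
> All other gains are zero.
>
> **Output:** $\hat w=w_{m^*}$, for a common uniform index $m^*\in[M]$.

The neurons only test an equality at a random scale, which is cheaper than comparing their rates. Large deficits in margin are rarely tested, but they trigger large updates when found.

## 3 THEORETICAL RESULTS

The proofs are in the Appendix. All lower bounds use disjoint receptive fields, input neurons that are independent given the nature, and classes of probability at least $1/(2|J|)$. They remain valid if each neuron is told the nature of every object and the exact rates of its own inputs.

### 3.1 Local learning

For $\gamma\in(0,1)$, define
$$\theta_d(\gamma)=\gamma-\Big(1-\frac1d\Big)(1-\gamma).$$

**Theorem 3.1 (Optimal local oracle inequality).** *There is $c_d>0$, depending only on $d$, such that the following holds for all $\gamma\in(0,1)$.*

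*(i) On every $\gamma$-task, with probability at least $1-\alpha$, the centroid rule satisfies $\mathrm{Disc}_o(\hat w)\ge\theta_d(\gamma)-4\beta$ for every nature $o$ that has been presented.*

*(ii) Let $n\ge|J|/c_d$ be a multiple of $d$. There is a setting with $n+|J|-1$ natures in which any rule of cost at most $c_dn$ on all $\gamma$-tasks satisfies, on some $\gamma$-task,*
$$\mathbb P\big(\mathrm{Disc}_{\rm safe}(\hat w)\le\theta_d(\gamma)\big)\ge\frac1{16d}.$$

*(iii) If $\theta<\theta_d(\gamma)$, then $B^*(\gamma,\theta,\varepsilon)=0$ for all $\varepsilon>0$. If $\theta\ge\theta_d(\gamma)$ and $\varepsilon\le c_d$, then $B^*(\gamma,\theta,\varepsilon)\ge c_d|J|/\varepsilon$.*

Locality therefore costs nothing for the average discrepancy, by the oracle inequality for HAN, and exactly $(1-1/d)(1-\gamma)$ for the safety discrepancy. Neither longer training nor a bounded number of lateral bits reduces this worst-case loss.

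**Corollary 3.2.** *The following statements are equivalent.*

- *In every setting and for every $\alpha>0$, some local rule returns a feasible family with probability at least $1-\alpha$ on all $\gamma$-tasks.*
- *$\gamma>(d-1)/(2d-1)$.*

The threshold is $1/3$ for two synapses per neuron, and it increases to $1/2$ as $d$ grows.

### 3.2 Learning with lateral communication

We now ask for a margin close to that of the oracle. Let
$$\Lambda=\frac{|J|\ln d}{\delta^2}.$$

**Theorem 3.3 (Upper bound).** *Let $\gamma,\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Run Algorithm 1 with $M=\lceil171\Lambda/\varepsilon\rceil$ and $N\ge32\delta^{-2}\ln(8|J|dM)$. On every $\gamma$-task, $\mathbb E\,\mathrm{Err}_{\gamma-\delta}(\hat w)\le\varepsilon$, and the cost is at most*
$$C\Lambda\Big(\frac{\ln\min\{|J|,1/\delta\}}{\varepsilon}+\ln\frac{|J|}\delta\Big),$$
*where $C$ is an absolute constant.*

**Theorem 3.4 (Lower bound).** *There is an absolute constant $c>0$ such that, whenever $0<\delta\le\gamma\le1/3$, $d\ge\delta^{-3}$ and $0<\varepsilon\le c$,*
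$$B^*(\gamma,\gamma-\delta,\varepsilon)\ \ge\ c\,\frac{\Lambda}{\varepsilon}\,\ln\min\{|J|,1/\delta\}.$$

If moreover $\varepsilon\le1/\ln(|J|/\delta)$, the two theorems give, up to absolute constants,
$$B^*(\gamma,\gamma-\delta,\varepsilon)\ \asymp\ \frac{|J|\ln d}{\delta^2\varepsilon}\,\ln\min\{|J|,1/\delta\}.$$
The case $\delta=\gamma$ is the cost of classifying with error $\varepsilon$.

In this range, Algorithm 1 sees about $\Lambda/\varepsilon$ objects and communicates about every one of them. Theorem 3.4 says that unlimited further data saves at most a constant factor. For two classes and a budget of $B$ bits, the best remainder is $\delta\asymp\sqrt{\ln d/(\varepsilon B)}$. This has the form of the regret term for HAN, with the number of lateral bits in place of the number of objects.

Some difference between the receptive fields is necessary for a lower bound of this generality. If they all coincide, each neuron can simulate Algorithm 1 on its own.

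## 4 A CONCRETE EXAMPLE

Take two classes $A$ and $B$, with $d=2$ and $\gamma=1/3$. Neuron $A$ has one input and neuron $B$ has two. The table gives the rates in two tasks, which differ only in the input of $A$.

| Nature | Class | Input of $A$, task 1 | Input of $A$, task 2 | Input 1 of $B$ | Input 2 of $B$ |
|---|---|---|---|---|---|
| $o_1$ | $A$ | $1/3$ | $1$ | $0$ | $2/3$ |
| $o_2$ | $A$ | $1$ | $1/3$ | $2/3$ | $0$ |
| $o_3$ | $B$ | $0$ | $0$ | $1$ | $1$ |

In task $k$, putting all the weight of $B$ on input $k$ gives safety discrepancy $1/3$. Feasibility requires $w^{1\to B}>1/2$ in task 1 and $w^{1\to B}<1/2$ in task 2. Neuron $B$ has the same observations in both tasks, so a local rule fails on one of them with probability at least $1/2$. The average discrepancy does not reveal this failure: over $o_1$ and $o_2$ it equals $1/3$ for all weights.

One lateral bit would settle this example. To make it expensive, we add two kinds of decoy natures to class $A$. On the first kind, the input of $A$ has rate $1/3$ and the inputs of $B$ are silent. On the second, the inputs of $B$ behave as on $o_1$ or $o_2$, and the input of $A$ has rate $1$. Each neuron now sees many natures that might be critical, and the right weights depend on the single nature that lies on both lists.

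The proof of Theorem 3.4 runs about $\delta^{-2}\ln d$ such searches in each competing neuron. Using about $1/\delta$ different rates instead of two produces the additional logarithm.

## 5 CONCLUSION

For linear Hawkes networks with arbitrary receptive fields and a known margin, we found the exact worst-case margin that local rules can guarantee. For $\gamma\le1/3$, large receptive fields and small error, we also found the order of the communication needed to approach the oracle.

Our bounds do not determine this order when $d<\delta^{-3}$, nor uniformly as $\gamma$ approaches the threshold. They also do not cover nonlinear activation functions. Another question is how the threshold moves when receptive fields are required to overlap.

# Appendix

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 3.1(i)

We use the Minkowski–Radon theorem (see Bonnesen and Fenchel, 1934): if $F$ is a compact convex set of dimension $k\ge1$ with centroid $\bar x$, then $\bar x-(x-\bar x)/k\in F$ for every $x\in F$.

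By Hoeffding's inequality, with probability at least $1-\alpha$ we have $|\hat p^i_m-p^i_{o(m)}|\le\beta$ for all $m$ and all $i\in\bigcup_jI^j$. We work on this event.

Let $\mathrm{Disc}_{\rm safe}(q)\ge\gamma$. Since rates lie in $[0,1]$, we have $p^j_o(q)\ge\gamma$ if $y(o)=j$, and $p^j_o(q)\le1-\gamma$ otherwise. Hence $q^j\in F^j$.

The dimension of $F^j$ is at most $d-1$. By the theorem and convexity,
$$\tilde w^j:=\hat w^j-\frac{q^j-\hat w^j}{d-1}\in F^j,$$
and this also holds if $F^j$ is a point. For a presented nature $o$ and $j\ne y(o)$, membership in these sets gives
$$p_o^{y(o)}(\tilde w)-p_o^j(\tilde w)\ge(\gamma-2\beta)-(1-\gamma+2\beta).$$
Since $\hat w=\frac1dq+(1-\frac1d)\tilde w$, we conclude that
$$\mathrm{Disc}_o(\hat w)\ge\frac\gamma d+\Big(1-\frac1d\Big)(2\gamma-1-4\beta)\ge\theta_d(\gamma)-4\beta.\qquad\square$$

### A.2 Proof of Theorem 3.3

Call round $m$ *accurate* if $|\hat p^i_m-p^i_{o(m)}|\le\delta/8$ for all $i\in\bigcup_jI^j$. By Hoeffding's inequality and the choice of $N$, the expected number of inaccurate rounds is at most $1/4$.

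For $j\ne y=y(o(m))$, define the deficit
$$D^j_m=\gamma-\delta/4-(\hat p^y_m-\hat p^j_m)\le2.$$
If $z^j=z^y$, the two floors in Step 3 differ by at least $2$, so $D^j_m>\lambda_m$. In particular $\lambda_m\le2$ at every match.

**Potential.** Let $\mathrm{Disc}_{\rm safe}(q)\ge\gamma$ and $\Psi_m=\sum_j\mathrm{KL}(q^j\|w^j_m)$. Then $\Psi_m\ge0$ and $\Psi_1\le|J|\ln d$. The potential changes only at matches.

Consider a match with neuron $j$. The empirical margin $\sum_iq^{i\to y}\hat p^i_m-\sum_iq^{i\to j}\hat p^i_m$ is at least $\gamma-\delta/4$ if the round is accurate, and at least $\gamma-\delta/4-2$ in any case. For $h\in\{y,j\}$, Hoeffding's lemma bounds the change in $\mathrm{KL}(q^h\|w^h_m)$ by $-\langle q^h-w^h_m,g^h_m\rangle+\lambda_m^2/8$. Therefore
$$\Psi_{m+1}-\Psi_m\le-\lambda_mD^j_m+\frac{\lambda_m^2}4+2\lambda_m\mathbf 1_{\rm inaccurate}\le-\frac34\lambda_m^2+4\cdot\mathbf 1_{\rm inaccurate}.$$
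Summing over rounds gives
$$\mathbb E\sum_m\lambda_m^2\mathbf 1_{\rm match}\le\frac43(|J|\ln d+1)\le\frac83|J|\ln d.\tag{1}$$
Since $\lambda_m\ge\delta/4$, the expected number of matches is at most $43\Lambda$.

**Error.** Suppose that round $m$ is accurate and $\mathrm{Disc}_{o(m)}(w_m)\le\gamma-\delta$. Then $D^j_m\ge\delta/2$ for some $j\neq y$. Hence there is $\ell\ge0$ with $2\le D^j_m/(2^\ell\delta/4)<4$.

At this scale the two floors differ by $2$, $3$ or $4$, so one value of $a$ produces a match. Conditionally on the past and on the current object and spikes,
$$\mathbb E[\lambda_m^2\mathbf 1_{\rm match}]\ge3\cdot4^{-\ell-1}\cdot\frac13\cdot\frac{4^\ell\delta^2}{16}=\frac{\delta^2}{64}.$$
With (1), this yields
$$\sum_m\mathbb P\big(\mathrm{Disc}_{o(m)}(w_m)\le\gamma-\delta\big)\le\frac{512}3\Lambda+\frac14\le171\Lambda.$$
Since $o(m)$ is independent of $w_m$, the left side equals $M\,\mathbb E\,\mathrm{Err}_{\gamma-\delta}(\hat w)$. This proves the error bound.

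**Cost.** The labels of two distinct integers share their first $k$ bits with probability at most $2^{-k}$. In a round without a match, neuron $y$ therefore sends on average at most
$$\sum_{k\ge0}\min\{1,|J|2^{-k}\}\le\log_2|J|+3$$
bits, and it never sends more than $L$. The total cost is thus at most
$$2M\min\{L,\log_2|J|+3\}+43\Lambda\big(2L+\lceil\log_2|J|\rceil\big),$$
which has the stated order. $\square$

## B PROOFS OF THE LOWER BOUNDS

We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, both in nats, and $\mathrm{TV}$ for total variation distance.

### B.1 Detecting one tie

Let $R\ge2$ and let $U$ be uniform on $[R]$. We consider two laws for a variable $V\in\{0,\dots,R-1\}$:

- Under the *plain* law, $V$ is uniform on $\{0,\dots,U-1\}$ given $U$.
- Under the *marked* law, $V=\min\{U,R-1\}$.

Under both laws, a discrete variable $T$ is drawn from the same kernel, of the product form
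$$\mathbb P(T=\tau\mid U=u,V=v)=a_\tau(u)\,b_\tau(v),\qquad a_\tau,b_\tau\ge0.$$

**Lemma B.1.** *For every $\eta\in(0,1)$ there are $c_0>0$ and $R_0$ with the following property. Suppose that $R=2$ or $R\ge R_0$, that $2\le K\le R$, and that under the plain law*
$$\mathbb I(U;T\mid V)\le c_0\ln K,\qquad \mathbb I(V;T\mid U)\le c_0K^{-1/2}.$$
*Then the plain and marked laws of $(U,T)$ are within $\eta$ in total variation.*

*Proof.* **Case $R=2$.** This is the cut-and-paste argument of Bar-Yossef et al. (2004). Let $P_{uv}$ be the law of $T$ given $(u,v)$. The plain law gives masses $\frac12,\frac14,\frac14$ to $(1,0),(2,0),(2,1)$. By Pinsker's inequality, $\mathrm{TV}(P_{10},P_{20})$ and $\mathrm{TV}(P_{20},P_{21})$ are at most $3\sqrt{c_0}$. By the product form,
$$\sum_\tau\sqrt{P_{11}(\tau)P_{20}(\tau)}=\sum_\tau\sqrt{P_{10}(\tau)P_{21}(\tau)}\ge1-6\sqrt{c_0}.$$
Hence $\mathrm{TV}(P_{11},P_{20})\le(12\sqrt{c_0})^{1/2}$. For small $c_0$, all four laws are within $\eta$ of each other, which proves the claim.

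**Case $R\ge R_0$.** Probabilities refer to the plain law. Put $\zeta=\eta/5$ and $t=\sqrt{2c_0}\,K^{-1/4}/\zeta$, and take $c_0$ small enough that $t\le\zeta^2/2$. Define
$$\bar b_\tau(u)=\frac1u\sum_{v<u}b_\tau(v),\qquad \Delta_\tau(u)=\frac1u\sum_{v<u}\Big|\frac{b_\tau(v)}{\bar b_\tau(u)}-1\Big|.$$
Almost surely $\bar b_T(U)>0$, and $\Delta_T(U)$ is the $\ell^1$ distance between the laws of $V$ given $(U,T)$ and given $U$. Pinsker's and Markov's inequalities give $\mathbb P(\Delta_T(U)>t)\le\zeta$.

We show that the set
$$S_\tau=\big\{u:\ \zeta R\le u<R,\ \ b_\tau(u)<(1-\zeta)\bar b_\tau(u),\ \ \Delta_\tau(u)\le t\big\}$$
is small. Suppose it is nonempty, and let $u'$ be its largest element. For any other $u\in S_\tau$,
$$|\bar b_\tau(u)-\bar b_\tau(u')|\le\frac{u'}u\,\Delta_\tau(u')\,\bar b_\tau(u')\le\frac\zeta2\,\bar b_\tau(u').$$
It follows that $b_\tau(u)\le(1-\zeta/2)\bar b_\tau(u')$. Each such $u$ therefore contributes at least $\zeta/2$ to the sum $u'\Delta_\tau(u')\le Rt$. Consequently
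$$\frac{|S_\tau|}R\le\frac1R+\frac{2t}\zeta\le AK^{-1/4},\qquad A:=R_0^{-3/4}+\frac{2\sqrt{2c_0}}{\zeta^2}.$$

Next, $\mathbb I(U;V)\le\ln R-\frac1R\ln R!\le1$, so $\mathbb I(U;T)\le1+c_0\ln K$. Choose $R_0\ge1/\zeta$ large and $c_0\le\zeta/4$ small, so that $A\le e^{-2/\zeta}$. Fano's inequality for lists gives
$$\mathbb P(U\in S_T)\le\frac{\mathbb I(U;T)+\ln2}{\ln(K^{1/4}/A)}\le\frac{2+c_0\ln K}{2/\zeta+\frac14\ln K}\le\zeta.$$

For $u<R$, the ratio of the marked to the plain probability of $(u,\tau)$ is $b_\tau(u)/\bar b_\tau(u)$. This ratio is at least $1-\zeta$ outside the four events
$$\{U=R\},\qquad\{U<\zeta R\},\qquad\{\Delta_T(U)>t\},\qquad\{U\in S_T\}.$$
Each has probability at most $\zeta$, so the total variation distance is at most $5\zeta=\eta$. $\square$

### B.2 A random task

Write $J=\{0,1,\dots,r\}$. Fix integers $s\ge1$, $\kappa\ge2$, $R\ge2$ and a multiple $n$ of $\kappa$.

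Class $0$ contains $sn$ natures, each of probability $1/(2sn)$, arranged in $s$ blocks of size $n$. Such a nature $o$ has a block $k(o)$ and one of $\kappa$ *colours* $e(o)$. Each colour occurs $n/\kappa$ times in each block.

Each class $j\ge1$ contains one nature, of probability $1/(2r)$. On it, the inputs of $j$ have rate $1$ and all other inputs have rate $0$. The receptive fields are disjoint, so this nature has discrepancy $1$ for all weights. From now on, $o$ ranges over class $0$ and $j$ over $[r]$.

We draw the following variables.

- Independently for each $(k,j)\in[s]\times[r]$, the *mark* $\sigma_{k,j}$ is $\emptyset$ with probability $1/2$. Otherwise it is a uniform nature of block $k$.
- The levels $U_o$ are uniform on $[R]$, independent of each other and of $\sigma$.
- Given $(\sigma,U)$, the levels $V_{o,j}$ are independent. The pair $(U_o,V_{o,j})$ follows the marked law if $\sigma_{k(o),j}=o$, and the plain law otherwise.

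We say that $(o,j)$ is a *tie* if $V_{o,j}=U_o$. This happens exactly when $\sigma_{k(o),j}=o$ and $U_o<R$. Write $V_j=(V_{o,j})_o$.

**Definition B.2.** An *encoding at level $\theta$* specifies the input rates of neuron $0$ as functions of $U$, and those of each neuron $j$ as functions of $V_j$, so that:

- **(E1)** every realization is a $\gamma$-task;
- **(E2)** each weight vector $w^j$ determines colours $Z_{k,j}$, $k\in[s]$, such that a tie $(o,j)$ with $e(o)=Z_{k(o),j}$ implies $\mathrm{Disc}_o(w)\le\theta$.

Given the nature, the inputs spike independently.

**Proposition B.3.** *There are $c_1,c_2>0$ and $R_0$, depending only on $\kappa$, with the following property. Let $R=2$ or $R\ge R_0$, and put $K=\min\{|J|,R\}$. Suppose that for every multiple $n$ of $\kappa$ there is an encoding at level $\theta$ with at most $d$ inputs per output neuron.*

*(a) If $n\ge r/c_1$ and a rule has cost at most $B=c_1sn\ln K$ on every realization, then, on average over the random task,*
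$$\mathbb P\big(\mathrm{Disc}_{\rm safe}(\hat w)\le\theta\big)\ge\frac1{16\kappa},\qquad\mathbb E\,\mathrm{Err}_\theta(\hat w)\ge\frac r{64\kappa n}.$$

*(b) For $\varepsilon\le c_2$, we have $B^*(\gamma,\theta,\varepsilon)\ge c_2|J|\,s\ln K/\varepsilon$.*

*Proof.* Take $c_0$ and $R_0$ from Lemma B.1 with $\eta=1/(16\kappa)$. We take $c_1\le1/(4\kappa^2)$, so that $n\ge4\kappa^2r$, and decrease it further below.

**Step 1: transcripts.** Let $\omega$ collect the training natures, all coins, and the independent uniform variables that generate the spikes by comparison with the rates. It is independent of $(\sigma,U,V)$. Given $\omega$ and the past bits of the line, the actions of neuron $0$ are functions of $U$, and those of neuron $j$ are functions of $V_j$.

Let $Z_{k,j}$ be the colours determined by $\hat w^j$. We define two records of the run.

- $T$ lists, for each use of the line, the smallest index of a spiking neuron, or "silence". It then lists all the $Z_{k,j}$.
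- $T_j$ lists, for each use, one of four symbols: "silence", or whether that smallest index is $<j$, $=j$ or $>j$. It then lists $(Z_{k,j})_k$.

Thus $T_j$ is a function of $T$. Given $\omega$, the past bits determine whether another use occurs, so the possible lists of symbols are prefix-free. Hence
$$\mathbb H(T_j\mid\omega)\le B\ln4+s\ln\kappa,\qquad\mathbb H(T\mid\omega)\le B\ln(r+2)+rs\ln\kappa.\tag{2}$$

Each of the four symbols is the conjunction of a condition on the action of $j$ and a condition on the actions of the other neurons. By induction on the uses, given $\omega$,
$$\{T_j=\tau\}=\{\text{an event of }V_j\}\cap\{\text{an event of }(U,(V_{j'})_{j'\ne j})\}.\tag{3}$$

**Step 2: information per nature.** Order the natures of class $0$. Put $W=(\omega,\sigma)$ and $C_{o,j}=(W,U_{<o},V_{>o,j})$, and define
$$\mathcal I_{o,j}=\mathbb I(U_o;T_j\mid V_{o,j},C_{o,j}),\qquad\mathcal I'_{o,j}=\mathbb I(V_{o,j};T_j\mid U_o,C_{o,j}).$$

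Given $W$, the pairs $(U_o,V_{o,j})$ are independent over $o$. Adding $V_{<o,j}$ to the first conditioning, or $U_{>o}$ to the second, therefore cannot decrease the information. The chain rule then gives
$$\sum_o\mathcal I_{o,j}\le\mathbb I(U;T_j\mid V_j,W)\le\mathbb H(T_j\mid\omega),\qquad\sum_o\mathcal I'_{o,j}\le\mathbb I(V_j;T\mid U,W).$$
The vectors $V_j$ are independent given $(U,W)$, so
$$\sum_j\mathbb I(V_j;T\mid U,W)\le\mathbb I(V;T\mid U,W)\le\mathbb H(T\mid\omega).$$

Using (2), $n\ge r/c_1$ and $2\le K\le r+1$, the averages over all $(o,j)$ satisfy
$$\begin{aligned}\overline{\mathcal I}&\le c_1(\ln4\,\ln K+\ln\kappa)\le C_\kappa c_1\ln K,\\ \overline{\mathcal I'}&\le c_1\,\frac{\ln K\,\ln(r+2)+\ln\kappa}r\le C_\kappa c_1K^{-1/2},\end{aligned}\tag{4}$$
where $C_\kappa$ depends only on $\kappa$.

**Step 3: a mark goes unnoticed.** Fix $(o,j)$ and put $k=k(o)$. Let $C'$ be $C_{o,j}$ with the coordinate $\sigma_{k,j}$ removed. We compare the two conditions $\sigma_{k,j}=\emptyset$ and $\sigma_{k,j}=o$.

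Under both conditions, $C'$ has the same law and is independent of $(U_o,V_{o,j})$. This pair is plain under the first condition and marked under the second.

Now fix $C'$ and $(U_o,V_{o,j})=(u,v)$. The remaining variables form two independent groups:

- $V_{<o,j}$, whose law depends only on $C'$;
- $(U_{>o},(V_{j'})_{j'\ne j})$, whose law depends only on $C'$ and $u$.

These laws are the same under both conditions. By (3), for each value of $C'$ the record $T_j$ is therefore drawn from a common kernel of the form $a_\tau(u)b_\tau(v)$.

Let $f_{o,j}$ be the probability, given $\sigma_{k,j}=\emptyset$, that this kernel violates the information bounds of Lemma B.1. Since $\mathbb P(\sigma_{k,j}=\emptyset)=1/2$, Markov's inequality and (4) bound the average of $f_{o,j}$ by $4C_\kappa c_1/c_0$. Choose $c_1$ so that this is at most $\eta$.

The event $G_{o,j}=\{U_o<R,\ Z_{k,j}=e(o)\}$ depends only on $(U_o,T_j)$. The lemma gives
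$$\mathbb P(G_{o,j}\mid\sigma_{k,j}=o)\ge\mathbb P(G_{o,j}\mid\sigma_{k,j}=\emptyset)-\eta-f_{o,j}.\tag{5}$$

**Step 4: counting errors.** In block $k$, the number of natures of a given colour with $U_o<R$ is binomial and independent of $\sigma$. Its mean is at least $n/(2\kappa)$ and its variance is at most $n/(4\kappa)$. The minimum of these $\kappa$ counts thus has expectation at least
$$\frac n{2\kappa}-\frac{\sqrt n}2\ge\frac n{4\kappa}.$$
However $Z_{k,j}$ is chosen, the first term on the right of (5) therefore averages at least $1/(4\kappa)$ over the block. It follows that the left side of (5) averages at least $1/(4\kappa)-2\eta=1/(8\kappa)$ over all $(o,j)$.

Call $(k,j)$ *harmful* if $\sigma_{k,j}=o$ and $G_{o,j}$ holds for some $o$. The expected number of harmful pairs is at least $sr/(16\kappa)$. By (E2), the nature marked by a harmful pair has discrepancy at most $\theta$. Since there are $sr$ pairs, the first claim of (a) follows.

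The expected number of triples $(k,j,j')$ with $j<j'$ and $\sigma_{k,j}=\sigma_{k,j'}\ne\emptyset$ is at most $sr^2/(8n)\le sr/(32\kappa)$. Hence, in expectation, at least $sr/(32\kappa)$ distinct natures have discrepancy at most $\theta$. Each has probability $1/(2sn)$, which proves the second claim of (a).

For (b), let $n$ be the largest multiple of $\kappa$ strictly below $r/(64\kappa\varepsilon)$. If $\varepsilon$ is small enough in terms of $\kappa$, then $n\ge r/(128\kappa\varepsilon)\ge r/c_1$. By (a), a rule with expected error at most $\varepsilon$ on all $\gamma$-tasks has cost greater than $c_1sn\ln K$ on one of them. Since $r\ge|J|/2$, (b) follows. $\square$

### B.3 Proofs of Theorem 3.1(ii), (iii) and Corollary 3.2

**First encoding.** Take $R=2$ and $\kappa^s\le d$. Neuron $0$ has one input, of rate $\gamma$ if $U_o=1$ and of rate $1$ if $U_o=2$. The inputs of neuron $j$ are indexed by $\xi\in[\kappa]^s$ and have rates
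$$(1-\gamma)\,V_{o,j}\,\mathbf 1\{\xi_{k(o)}\ne e(o)\}.$$

If $(o,j)$ is not a tie, then $U_o=2$ or $V_{o,j}=0$. In both cases $p^0_o-p^j_o\ge\gamma$ for all weights.

At a tie,
$$p^0_o-p^j_o=\gamma-(1-\gamma)\big(1-\mu_{k(o)}(e(o))\big),$$
where $\mu_k(e)$ is the total weight that $j$ gives to inputs with $\xi_k=e$.

For (E1), let $j$ put all its weight on an input with $\xi_k=e(\sigma_{k,j})$ whenever $\sigma_{k,j}\ne\emptyset$. For (E2), let $Z_{k,j}$ minimize $\mu_k$, so that $\mu_k(Z_{k,j})\le1/\kappa$. This gives an encoding at level $\theta_\kappa(\gamma)$, and hence at every higher level.

**Conclusion.** Apply Proposition B.3 with $\kappa=d$ and $s=1$. Part (a) gives Theorem 3.1(ii), and part (b) gives the second half of (iii).

For the first half of (iii), run the centroid rule with $\alpha=\varepsilon/2$, $M\ge2|\mathcal O|/\varepsilon$, and $N$ so large that $4\beta<\theta_d(\gamma)-\theta$. The expected mass of the natures never presented is
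$$\sum_o\pi(o)(1-\pi(o))^M\le\frac{|\mathcal O|}M\le\frac\varepsilon2.$$
Part (i) then gives $\mathbb E\,\mathrm{Err}_\theta(\hat w)\le\varepsilon$.

Finally, $\theta_d(\gamma)>0$ if and only if $\gamma>(d-1)/(2d-1)$. In that case, take $M$ so large that all natures appear with high probability, and then $N$ so large that $4\beta<\theta_d(\gamma)$. Part (i) gives feasibility. Otherwise, by (ii), there is a setting in which every local rule fails with probability at least $1/(16d)$ on some $\gamma$-task. This proves Corollary 3.2. $\square$

### B.4 Proof of Theorem 3.4

We need a polytope with few vertices that contains a cube of large dimension. Statements of this kind are known (Litvak et al., 2005). We include a short proof of the version we use.

**Lemma B.4.** *Let $\delta\le1/8$ and $d\ge\delta^{-3}$. For some $s\ge\log_2d/(1152\,\delta^2)$, there is a matrix $\Gamma$ with $s$ rows, at most $d$ columns and entries $\pm1$, such that the convex hull of its columns contains $[-4\delta,4\delta]^s$.*

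*Proof.* Let $h=\lfloor1/(64\delta^2)\rfloor$ and $P=100h$. Draw $\chi_1,\dots,\chi_P$ independently and uniformly from $\{\pm1\}^h$. Khinchin's inequality gives $\mathbb E|\langle x,\chi_1\rangle|\ge\|x\|_2/\sqrt2$ (Szarek, 1976). By symmetrization and contraction (Ledoux and Talagrand, 1991),
$$\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle x,\chi_1\rangle|-\frac1P\sum_l|\langle x,\chi_l\rangle|\Big)\le2\,\mathbb E\Big\|\frac1P\sum_l\chi_l\Big\|_2\le2\sqrt{\frac hP}=\frac15.$$
We can therefore fix the $\chi_l$ so that, for all $x\in\mathbb R^h$,
$$\frac1P\sum_l|\langle x,\chi_l\rangle|\ge\frac{\|x\|_2}2\ge\frac{\|x\|_1}{2\sqrt h}\ge4\delta\|x\|_1.$$

Let $\nu=\lfloor\log_2(d\delta^2/2)\rfloor$ and $s=h\nu$. Take as columns the vectors $(\xi_1\chi_l,\dots,\xi_\nu\chi_l)$, for $l\in[P]$ and $\xi\in\{\pm1\}^\nu$. Their number is $P2^\nu\le d$.

At $x=(x_1,\dots,x_\nu)\in(\mathbb R^h)^\nu$, the support function of their convex hull is
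$$\max_l\sum_{a=1}^\nu|\langle x_a,\chi_l\rangle|\ge4\delta\|x\|_1.$$
The right side is the support function of the cube, which proves the inclusion.

Finally, $h\ge1/(128\delta^2)$. Also $d\delta^2\ge d^{1/3}\ge8$, so $\nu\ge\frac13\log_2d-2\ge\frac19\log_2d$. $\square$

**Second encoding.** Take $\kappa=2$, with colours $\pm1$, and $R=\lfloor1/(6\delta)\rfloor$. Let $\delta_0\le1/12$ be an absolute constant such that $R\ge R_0$ whenever $\delta\le\delta_0$.

Assume first that $\delta\le\delta_0$, and take $s$ and $\Gamma$ from Lemma B.4. Neuron $0$ has one input, of rate
$$\frac14+2\delta U_o+\gamma-\delta.$$
Neuron $j$ has one input for each column $i$ of $\Gamma$, of rate
$$\frac14+2\delta V_{o,j}-\frac14\,e(o)\,\Gamma_{k(o),i}.$$
All these rates lie in $[0,1]$, because $2\delta R\le1/3$ and $\delta\le\gamma\le1/3$. With $t=\Gamma w^j$,
$$p^0_o(w)-p^j_o(w)=\gamma-\delta+2\delta(U_o-V_{o,j})+\frac14\,e(o)\,t_{k(o)}.\tag{6}$$

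For (E1), use Lemma B.4 to choose $w^j$ with $t_k=4\delta\,e(\sigma_{k,j})$ when $\sigma_{k,j}\ne\emptyset$, and $t_k=0$ otherwise. Then (6) equals $\gamma$ at a tie. Elsewhere it is at least $\gamma-\delta+2\delta-\delta=\gamma$.

For (E2), choose $Z_{k,j}\in\{\pm1\}$ with $Z_{k,j}t_k\le0$. At a tie of that colour, (6) is at most $\gamma-\delta$.

We thus have an encoding at level $\gamma-\delta$. Proposition B.3(b) gives
$$B^*(\gamma,\gamma-\delta,\varepsilon)\ge c_2\,\frac{|J|\log_2d}{1152\,\delta^2\varepsilon}\,\ln\min\{|J|,R\}.$$
Since $R\ge\max\{2,1/(12\delta)\}$, the last logarithm is at least an absolute constant times $\ln\min\{|J|,1/\delta\}$.

If $\delta>\delta_0$, use the first encoding with $\kappa=2$ and $s=\lfloor\log_2d\rfloor$. Its level is $\theta_2(\gamma)=(3\gamma-1)/2\le0\le\gamma-\delta$. Proposition B.3(b) gives
$$B^*(\gamma,\gamma-\delta,\varepsilon)\ge c_2\,\frac{|J|\lfloor\log_2d\rfloor\ln2}{\varepsilon}.$$
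This suffices, since $\delta^{-2}\ln(1/\delta)$ is bounded by an absolute constant in this range. $\square$
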